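\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{asp}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Se}{\Sigma_\varepsilon}
\newcommand{\var}{\operatorname{Var}}

\title{A Phase Transition in Covariance Estimation for Incompletely Observed Sparse Gaussian Vector Autoregressions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Model-based inference for sparse vector autoregressions recovers dense autocovariance matrices from sparse parameters. We study when this is possible. Consider a $p$-dimensional Gaussian VAR(1) process whose coefficient matrix has at most $k$ non-zero entries per row and column and satisfies $\|A^h\|_2\le K\lambda^h$. The innovation covariance has at most $K$ non-zero entries per row and eigenvalues in $[1/K,K]$. The constants $k,\lambda,K$ are fixed, $p\ge n$ and $\log p=o(n)$. From $n$ consecutive observations of all series, the spectral density can be estimated in operator norm at the rate $(\log p/n)^{1/2}$. A phase transition at $k\lambda^2=1$ appears if the observations are independent draws from the stationary law, if they are at least $\log n/\log(1/\lambda)$ steps apart, or if half of the series are unobserved. Below the threshold we obtain, up to logarithms, the rate $(\log p/n)^{(1-q)/2}$ with $q=\log k/\log(1/\lambda^2)$. For $p\ge n^{1+a}$, $a>0$, no larger exponent holds for all $K$. Above the threshold, for large $K$ and $p\ge n\log n$, not even the lag-zero covariance matrix can be estimated consistently. There, $n\gg\log p$ consecutive observations achieve what $p/\log p$ independent ones cannot. The same bounds apply to the accuracy with which a bootstrap can reproduce the distributions of all linear statistics simultaneously.
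\end{abstract}

\section{Introduction}

Sparse vector autoregressive (VAR) models are a standard tool for time series whose dimension exceeds their length. A fitted model is used to compute standard errors, to correct biases and to generate bootstrap samples, and each of these uses depends on the autocovariances that it implies. To be specific, let $\{X_t,t\in\Z\}$ be the $p$-dimensional stationary solution of
\begin{equation}\label{eq.var}
X_t=AX_{t-1}+\eps_t,
\end{equation}
with independent innovations $\eps_t\sim\mathcal N(0,\Se)$. Its autocovariances are
\begin{equation}\label{eq.gamma}
\Gamma(h)=E X_{t+h}X_t^\top=\sum_{j=0}^\infty A^{h+j}\Se(A^\top)^j,\qquad h\ge0 .
\end{equation}
They are in general dense even if $A$ and $\Se$ are sparse.

Some notation is needed before we go on. For a matrix $B$, we write $\|B\|_2$ for the operator norm, $\|B\|_F$ for the Frobenius norm, $\|B\|_{\max}$ for the largest absolute entry and $\|B\|_\infty$ for the largest absolute row sum. We put $\langle Q,B\rangle=\operatorname{tr}(Q^\top B)$. A matrix is \emph{$k$-sparse} if each row and each column has at most $k$ non-zero entries. A \emph{mask} is a set $M$ of index pairs, and $M\circ B$ is obtained from $B$ by setting the entries outside $M$ to zero. Finally, $\Pi_N$ is the $N\times N$ matrix with all entries equal to $1/N$.

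Estimation of a sparse $A$ from consecutive observations is well understood; see Basu and Michailidis (2015), Han, Lu and Liu (2015) and Kock and Callot (2015). Krampe, Kreiss and Paparoditis (2021) insert sparse estimators into \eqref{eq.gamma} and base their de-sparsified estimator and their bootstrap on the result. They argue that sparsity conditions on $\Gamma(0)$ or its inverse, as used for independent data, are unsuitable for time series. Krampe and Paparoditis (2021) give further rates for such plug-in estimators. A different line of work thresholds the sample covariance matrix; see Bickel and Levina (2008), Cai and Zhou (2012) and, for time series, Chen, Xu and Wu (2013). There, serial dependence is a nuisance.

This raises a basic question. Is the covariance matrix of a sparse VAR process estimable because it has few parameters, or only because the dynamics are observed? The question matters in practice, since data sets omit series and are often recorded on a coarse time grid. Jalali and Willett (2018) and Dalle and de Castro (2021) treat randomly missing entries, where all pairs of series are still seen at adjacent times. Dettling, Drton and Kolar (2022) and Liu (2025) study recovery of the dynamics from the stationary law. To our knowledge, the attainable accuracy for the covariance matrix itself has not been determined.

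We show that the answer depends on the product $k\lambda^2$, where $A$ is $k$-sparse and $\|A^h\|_2\le K\lambda^h$. Put
\[
r_n=\sqrt{\frac{\log p}{n}},\qquad q=\frac{\log k}{\log(1/\lambda^2)},
\]
so that $q<1$ exactly when $k\lambda^2<1$. Under Assumption~\ref{ass1} below, the minimax rates in operator norm are as follows.
\begin{center}
\begin{tabular}{l|cc}
Observations & $k\lambda^2<1$ & $k\lambda^2>1$\\ \hline
all series at consecutive times & $r_n$ & $r_n$\\
independent, widely spaced, or half the series missing & $r_n^{1-q}$ & no consistency
\end{tabular}
\end{center}
In the second row, the upper bound holds for every $K$, up to a logarithmic factor. The lower bound approaches the exponent $1-q$ as $K$ grows and needs $p\ge n^{1+a}$ for some $a>0$. Inconsistency holds for every sufficiently large fixed $K$ when $p\ge n\log n$. For $k$ large in terms of $\lambda$, it holds even if $\Se=I$ and $\|A\|_2\le\lambda$. Thus $O(p)$ parameters of bounded degree do not make a covariance matrix estimable, and serial dependence can reduce the required sample size exponentially.

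Two ingredients drive the proofs. The first is a deviation inequality for masked sample autocovariances that is uniform over all masks generated by paths in sparse graphs. The second is a construction, based on expander graphs, of sparse VAR processes in which many series look like white noise with one weak common factor.

Section 2 defines the estimators and gives their rates. Section 3 contains the construction, the lower bounds and the consequences for the bootstrap. Section 4 concludes. Auxiliary lemmas and proofs are collected in Section 5.

\section{Estimators of the Second-Order Structure}

\subsection{Model-based estimators}

Let $O\subseteq\{1,\dots,p\}$ be the set of observed series and let $\tau\in\N\cup\{\infty\}$ be the sampling interval. The data are
\[
Y_t=(X_{t\tau})_O,\qquad t=1,\dots,n .
\]
The value $\tau=\infty$ means that the $Y_t$ are independent copies of $(X_0)_O$, and we use the convention $0\cdot\infty=0$. We call $(O,\tau)$ the design. Write
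\[
\Gamma_Y(u)=EY_{t+u}Y_t^\top,\qquad f(\omega)=\sum_{u\in\Z}\Gamma_Y(u)e^{-iu\omega}.
\]
The parameter $\psi=(A,\Se)$ ranges over the compact set $\Theta=\Theta(k,\lambda,K)$ defined by parts (i)--(iii) of the following assumption.

\begin{asp}\label{ass1}
The integer $k\ge2$ and the numbers $\lambda\in(0,1)$ and $K\ge2$ are fixed.
\begin{enumerate}[(i)]
\item $A$ is $k$-sparse.
\item $\|A^h\|_2\le K\lambda^h$ for all $h\ge0$.
\item $\Se$ is $K$-sparse and has eigenvalues in $[1/K,K]$.
\item $p\ge n$ and $\log p=o(n)$.
\end{enumerate}
\end{asp}

The sparsity conditions and the spectral stability condition are those of Krampe, Kreiss and Paparoditis (2021), with bounded degrees. They also require geometric decay of the absolute row and column sums of $A^h$. Since $A^h$ is $k^h$-sparse, these sums are at most $K(k\lambda^2)^{h/2}$. Their additional condition is therefore automatic when $k\lambda^2<1$. We do not impose it.

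Both of our estimators select an element of $\Theta$ and insert it into \eqref{eq.gamma}. The first requires that all series are observed and that $\tau<\infty$. Then $\{Y_t\}$ is a VAR(1) process with coefficient matrix $A^\tau$ and innovation covariance $\Sigma_\tau=\sum_{j<\tau}A^j\Se(A^\top)^j$. With $U_t(\psi)=Y_{t+1}-A^\tau Y_t$, let $\hat\psi$ minimize
\[
D_1(\psi)=\Big\|\frac1{n-1}\sum_{t<n}U_t(\psi)Y_t^\top\Big\|_{\max}
+\Big\|\frac1{n-1}\sum_{t<n}U_t(\psi)U_t(\psi)^\top-\Sigma_\tau\Big\|_{\max}
\]
over $\Theta$, and let $\hat f$ be the corresponding spectral density.

The second estimator applies to every design. A \emph{path} of a matrix product $B_1\cdots B_l$ is a sequence $i_0,\dots,i_l$ such that the $(i_{\nu-1},i_\nu)$ entry of $B_\nu$ is non-zero for each $\nu$. Let $m=\lceil\log r_n/\log\lambda\rceil$. For $0\le h\le m$, let $M_h(\psi)$ be the set of pairs of endpoints of paths of the products
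\[
A^{h+j}\Se(A^\top)^j,\qquad j\ge0,\quad h+2j\le m,
\]
each written out with $h+2j+1$ factors. Define the family of masks
\[
\mathcal M_h=\big\{(M_h(\psi')\cup M_h(\psi''))\cap(O\times O):\psi',\psi''\in\Theta\big\}.
\]
Put $\bar\Gamma(u)=(n-u)^{-1}\sum_{t\le n-u}Y_{t+u}Y_t^\top$. Let $\tilde\psi$ minimize
\[
D_2(\psi)=\max_{u\ge0:\,u\tau\le m}\ \max_{M\in\mathcal M_{u\tau}}\big\|M\circ\big(\bar\Gamma(u)-\Gamma_Y(u;\psi)\big)\big\|_2
\]
over $\Theta$, and let $\tilde f$ be the corresponding spectral density. Both estimators use the constants $k,\lambda,K$, and we make no claim that they can be computed efficiently.

\subsection{Rates of convergence}

All bounds below hold for sufficiently large $n$. The loss $\sup_\omega\|\hat f(\omega)-f(\omega)\|_2$ dominates the operator norm error of every autocovariance matrix. Up to a constant, it also dominates that of $\Gamma_Y(0)^{-1}$.

The first result is a benchmark. For $\tau=1$ it is close to results of Krampe and Paparoditis (2021).

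\begin{thm}\label{thm.complete}
Let Assumption~\ref{ass1} hold, let $O=\{1,\dots,p\}$ and let $\tau<\infty$. With $C$ depending only on $\lambda$ and $K$,
\[
\sup_{\Theta}E\sup_\omega\|\hat f(\omega)-f(\omega)\|_2\le C\,(k^\tau+k^{2\tau-2})\,r_n .
\]
\end{thm}

The second result needs neither consecutive times nor all of the series.

\begin{thm}\label{thm.upper}
Let Assumption~\ref{ass1} hold with $k\lambda^2<1$. For every design, and with $C$ depending only on $k,\lambda,K$,
\[
\sup_{\Theta}E\sup_\omega\|\tilde f(\omega)-f(\omega)\|_2\le C\,r_n^{1-q}\log^2(1/r_n).
\]
\end{thm}

This is polynomially faster than what approximate sparsity gives. A row of $A^j\Se(A^\top)^j$ has at most $Kk^{2j}$ non-zero entries and Euclidean norm $O(\lambda^{2j})$. By H\"older's inequality, the rows of $\Gamma(0)$ are bounded in $\ell_b$ for $2q/(1+q)<b<1$. For independent data, the thresholding bound $r_n^{1-b}$ of Bickel and Levina (2008) then gives exponents below $(1-q)/(1+q)$. For $k=2$ and $\lambda=1/2$, this is about $(\log p/n)^{1/6}$, against $(\log p/n)^{1/4}$ in Theorem~\ref{thm.upper}.

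The gain comes from Lemma~\ref{lem.mask}. On a fixed mask with $d$ entries per row, the sampling error is of order $\sqrt{d/n}$ up to logarithms (Levina and Vershynin, 2012). An arbitrary unknown support costs $d\,r_n$ (Cai and Zhou, 2012). Masks generated by paths turn out to cost only $\sqrt d\,r_n$, times the path length, although they are unknown.

\section{Lower Bounds and the Bootstrap}

\subsection{Sparse dynamics can produce a common factor}

The $j$th term of $\Gamma(0)$ in \eqref{eq.gamma} may have about $k^{2j}$ entries per row and norm about $\lambda^{2j}$. Walks of length $2j$ on a good expander give a matrix with that many entries per row at distance about $k^{-j}$ from $\Pi_N$, however large $N$ is. If $k^{-j}<\lambda^{2j}$, one may hope that each term removes the error left by the earlier ones, so that only $\Pi_N$ remains. The next theorem shows that a VAR process can do this.

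\begin{thm}\label{thm.factor}
Let $k\ge2$, let $\lambda,\eta\in(0,1)$ and put $\kappa=k^{1-\eta}$. There are constants $\ell\in\N$, $\sigma\ge1$ and $K_0,N_0,c,C>0$, depending only on $k,\lambda,\eta$, with the following property. Let $N\ge N_0$ be a multiple of $2(k+1)$, let $H$ be a positive multiple of $\ell$, and let
\[
0<\theta\le c\min\{1,(\kappa\lambda^2)^H\}.
\]
Then there is a process \eqref{eq.var} of dimension at most $N+2NH$, with parameter in $\Theta(k,\lambda,K_0)$ and $A^{H+1}=0$, that has an $N$-dimensional subvector $Z_t$ such that
\begin{enumerate}[(a)]
\item the $Z_t$ are i.i.d., and $Z_t$ is independent of the other components of $X_t$;
\item $\|\var(Z_t)-\sigma^2I-\theta\Pi_N\|_2\le C\theta\kappa^{-H}$.
\end{enumerate}
\end{thm}

If $k\lambda^2>1$ and $\eta$ is small, the strength $\theta$ of the factor can stay fixed while $N,H\to\infty$. All correlations between the components of $Z_t$ then tend to zero, but the covariance matrix stays away from $\sigma^2I$ in operator norm.

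Projections with vanishing entries that are limits of sparse matrices are known in operator algebras as ghost projections; see Higson, Lafforgue and Skandalis (2002). Here they have to be produced by the series \eqref{eq.gamma} with prescribed $k$ and $\lambda$. The resulting threshold has the same form as that of Kesten and Stigum (1966) for branching processes.

\subsection{Minimax lower bounds}

Let
\[
\mathcal R_n(K)=\inf_{\hat\Gamma}\sup_{\Theta(k,\lambda,K)}E\|\hat\Gamma-\Gamma_Y(0)\|_2,
\qquad \underline r_n=\sqrt{\frac{\log(p/n)}{n}},
\]
where the infimum is over all estimators based on $Y_1,\dots,Y_n$.

\begin{thm}\label{thm.lower}
Let Assumption~\ref{ass1} hold with $p\ge n\log n$ and $|O|\ge p/4$. Let $\eta\in(0,1)$ and $K\ge K_0(k,\lambda,\eta)$. Put $\tau_*=\tau$ if $|O|>3p/4$ and $\tau_*=\infty$ otherwise. Then, for some $c=c(k,\lambda,\eta,K)>0$,
\[
\mathcal R_n(K)\ge c\min\big\{1,\ k^{(1-\eta)\tau_*}\,\underline r_n,\ \underline r_n^{\,1-(1-\eta)q}\big\}.
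\]
The same bound holds for the estimation of $\Gamma_Y(0)^{-1}$.
\end{thm}

With $n$ held fixed, the bound thus grows exponentially in the sampling interval until it saturates. Call a design \emph{incomplete} if $|O|\ge p/4$ and, in addition, $|O|\le3p/4$ or $\lambda^\tau\le1/n$. Independent draws of the whole vector are a special case.

\begin{corollary}\label{co.phase}
Let Assumption~\ref{ass1} hold.
\begin{enumerate}[(a)]
\item If all series are observed and $\tau<\infty$ is fixed, then $\mathcal R_n(K)\asymp r_n$.
\item Let the design be incomplete, $k\lambda^2<1$ and $p\ge n^{1+a}$ for some $a>0$. Then $\mathcal R_n(K)=O(r_n^{1-q}\log^2(1/r_n))$ for every $K$. For every $\gamma>1-q$ and all sufficiently large $K$, $\liminf_n\mathcal R_n(K)/r_n^\gamma>0$.
\item Let the design be incomplete, $k\lambda^2>1$ and $p\ge n\log n$. Then $\liminf_n\mathcal R_n(K)>0$ for all sufficiently large $K$.
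\end{enumerate}
\end{corollary}

The processes in Theorem~\ref{thm.factor} have correlated innovations and a large constant $K_0$. Neither feature is needed for inconsistency if one gives up the exact threshold.

\begin{thm}\label{thm.identity}
For every $\lambda\in(0,1)$ there are $k\in\N$ and $c>0$ such that, for $p\ge n\log n$ and every incomplete design,
\[
\inf_{\hat\Gamma}\sup E\|\hat\Gamma-\Gamma_Y(0)\|_2\ge c .
\]
The supremum is over all $k$-sparse $A$ with $\|A\|_2\le\lambda$, and $\Se=I$.
\end{thm}

\subsection{Consequences for the bootstrap}

The model-based bootstrap extends to a general design in three steps.
\begin{enumerate}
\item[] {\it Step 1:} Compute $\hat\psi$ or $\tilde\psi$.
\item[] {\it Step 2:} Generate a stationary Gaussian VAR process $\{X_t^*\}$ with this parameter.
\item[] {\it Step 3:} Retain $Y_t^*=(X^*_{t\tau})_O$, $t=1,\dots,n$, using independent copies if $\tau=\infty$.
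\end{enumerate}
We measure how well a pseudo time series with conditional law $P^*$ imitates the data by
\[
\mathcal K(P^*,P)=\sup_{v_1,\dots,v_n}\ \sup_{x\in\R}\Big|P^*\Big(\sum_t v_t^\top Y_t^*\le x\Big)-P\Big(\sum_t v_t^\top Y_t\le x\Big)\Big| .
\]

\begin{corollary}\label{co.boot}
Under the respective assumptions, $E\,\mathcal K(P^*,P)$ obeys the upper bounds of Theorems~\ref{thm.complete} and~\ref{thm.upper} for the bootstrap based on $\hat\psi$ and $\tilde\psi$. Its worst-case value obeys the lower bounds of Theorems~\ref{thm.lower} and~\ref{thm.identity} for every data-dependent distribution $P^*$.
\end{corollary}

The lower bounds cover block, multiplier and residual bootstraps as well. They concern all linear statistics at once and do not rule out consistency for a single statistic chosen in advance.

\section{Conclusions}

For Gaussian VAR(1) processes of bounded degree with $k\lambda^2<1$, sparsity of the parameters makes the second-order structure estimable under every design considered here. For $k\lambda^2>1$ and large $K$ it does not, although complete consecutive data still give the rate $r_n$. In that regime a plug-in estimator succeeds only because it sees the dynamics.

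Several questions remain open. We have not determined the exponent for a given fixed $K$, consistency at $k\lambda^2=1$, or the exact threshold when $\Se=I$. For slowly growing $\tau$, our bounds place the loss factor between roughly $k^\tau$ and $k^{2\tau}$. We also do not know whether the rate in Theorem~\ref{thm.upper} can be attained in polynomial time.

\section{Proofs}

The letters $c,C$ denote positive constants that do not depend on $n$, $p$ or the design.

\begin{lem}\label{lem.basic}
The following hold on $\Theta$, with constants depending only on $\lambda$ and $K$.
\begin{enumerate}[(a)]
\item $\|\Gamma(h)\|_2\le C\lambda^h$, and the eigenvalues of $f(\omega)$ and $\Gamma_Y(0)$ lie in $[c,C]$.
\item Let $Q$ be a matrix, $u\ge0$, $z>0$, and let $I$ be a set of at least $n/2$ consecutive times. With probability at least $1-2e^{-z}$,
\[
\Big|\frac1{|I|}\sum_{t\in I}Y_{t+u}^\top QY_t-\langle Q,\Gamma_Y(u)\rangle\Big|\le C\Big(\|Q\|_F\sqrt{z/n}+\|Q\|_2\,z/n\Big).
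\]
\end{enumerate}
\end{lem}

\begin{proof}
The upper bounds in (a) follow from \eqref{eq.gamma}. If all series are observed, then, with $A^\infty=0$,
\begin{equation}\label{eq.f}
f(\omega)=(I-A^\tau e^{-i\omega})^{-1}\Sigma_\tau\big((I-A^\tau e^{-i\omega})^{-1}\big)^* .
\end{equation}
As $\Sigma_\tau\succeq\Se$, the eigenvalues are at least $K^{-1}(1+K)^{-2}$. Principal submatrices and averages over $\omega$ inherit this bound.

By (a), any stacked vector of the $Y_t$ is Gaussian with a covariance matrix of norm at most $C$. The sum in (b) is a quadratic form in such a vector. Its matrix has Frobenius norm $|I|^{1/2}\|Q\|_F$ and operator norm $\|Q\|_2$. So (b) is the Hanson--Wright inequality (Rudelson and Vershynin, 2013).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.complete}]
Let $b=k^\tau$. Since $f$ and $\hat f$ are bounded, we may assume that $br_n$ is below a small constant. A bar denotes the average over $t<n$. Put $S=\overline{YY^\top}$, $U_t=U_t(\psi)$ and $\hat U_t=U_t(\hat\psi)$, where $\psi$ is the true parameter.

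Each entry of the matrices in $D_1(\psi)$ is a sum of at most four centered forms as in Lemma~\ref{lem.basic}(b), with $Q$ of rank one and norm at most $K^2$. Hence, with probability at least $1-C/p$,
\[
D_1(\hat\psi)\le D_1(\psi)\le Cr_n,\qquad \|S-\Gamma(0)\|_{\max}\le Cr_n .
\]
The matrix $\Delta=A^\tau-\hat A^\tau$ is $2b$-sparse, and $\hat U_t=U_t+\Delta Y_t$. So $\|\Delta S\|_{\max}\le Cr_n$. Every row $\delta^\top$ of $\Delta$ therefore satisfies
\[
(K^{-1}-Cbr_n)\|\delta\|_2^2\le\delta^\top S\delta\le Cr_n\|\delta\|_1\le Cr_n\sqrt{b}\,\|\delta\|_2 .
\]
Thus $\|\delta\|_2\le C\sqrt b\,r_n$ and $\|\delta\|_1\le Cbr_n$. By the Cauchy--Schwarz inequality and the sparsity of the columns, $\|\Delta x\|_2^2\le2b\max_\delta\|\delta\|_2^2\,\|x\|_2^2$. Hence $\|\Delta\|_2\le Cbr_n$.

Next, $\overline{\hat U\hat U^\top}-\overline{UU^\top}=\Delta\,\overline{Y\hat U^\top}+\overline{UY^\top}\Delta^\top$ has entries bounded by $Cbr_n^2\le Cr_n$. It follows that $\|\hat\Sigma_\tau-\Sigma_\tau\|_{\max}\le Cr_n$. This difference is $4Kk^{2\tau-2}$-sparse, so its operator norm is at most $Ck^{2\tau-2}r_n$.

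For both parameters, the inverses in \eqref{eq.f} have norm at most $K/(1-\lambda)$. Hence $\|\hat f(\omega)-f(\omega)\|_2\le C(\|\Delta\|_2+\|\hat\Sigma_\tau-\Sigma_\tau\|_2)$. The exceptional event adds at most $C/p\le Cr_n$ to the expectation.
\end{proof}

\begin{lem}\label{lem.mask}
Let Assumption~\ref{ass1} hold and put $\Lambda=4\sqrt K(m+2)k^{m/2}$. With probability at least $1-C/p$, the true parameter satisfies
\[
D_2(\psi)\le C(\Lambda r_n+\Lambda^2r_n^2).
\]
\end{lem}

\begin{proof}
Fix $u$ with $h=u\tau\le m$, and note that $m=O(\log n)$. Let $B=\bar\Gamma(u)-\Gamma_Y(u)$, extended by zeros to a $p\times p$ matrix.

\emph{Discretization.} Let $\mathcal U$ be the set of $x\in\R^p$ with $\|x\|_2^2\le8$ whose entries have the form $\pm2^{-i}$, $0\le i\le\log_2p$. For a unit vector $x$, round each $\max(|x_i|,p^{-1/2})$ up to a power of two. This places $x$ in a box with vertices in $\mathcal U$. Hence
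\[
\|M\circ B\|_2\le\max_{x,y\in\mathcal U}|x^\top(M\circ B)y| .
\]

\emph{The graph of a mask.} Let $M=M_h(\psi')\cup M_h(\psi'')$. For each of the two parameters and each $j$ with $h+2j\le m$, form a directed graph with $h+2j+2$ layers. Each layer is a copy of $\{1,\dots,p\}$, and successive layers are joined according to the non-zero entries of the successive factors of $A^{h+j}\Se(A^\top)^j$. Take the disjoint union of these graphs. Its node set does not depend on $\psi',\psi''$ and has at most $p^2$ elements. The mask consists of the pairs joined by a complete path, that is, a path from a first layer to a last layer.

For a node $v$, let $I(v)$ be the set of first-layer indices from which $v$ can be reached, and let $J(v)$ be the set of last-layer indices that can be reached from $v$. Consider one layer. An index lies in at most $d_-$ of the sets $I(v)$ and in at most $d_+$ of the sets $J(v)$, where $d_-$ and $d_+$ are the products of the sparsity bounds of the factors before and after that layer. We have $d_-d_+=Kk^{h+2j}$. Applying the Cauchy--Schwarz inequality in each layer and summing gives
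\begin{equation}\label{eq.cs}
\sum_v\|x_{I(v)}\|_2\|y_{J(v)}\|_2\le\Lambda\|x\|_2\|y\|_2\qquad\text{for all }x,y\in\R^p .
\end{equation}

\emph{Decomposition by node weights.} Fix $x,y\in\mathcal U$. Put $w(v)=\|x_{I(v)}\|_2\|y_{J(v)}\|_2$ and $V_t=\{v:w(v)\ge2^{-t}\}$ for $t\in\Z$. By \eqref{eq.cs},
\begin{equation}\label{eq.sum}
\sum_t2^{-t}|V_t|\le2\sum_vw(v)\le16\Lambda .
\end{equation}
Let $S_t$ be the set of pairs joined by a complete path inside $V_t$. All entries of $x$ and $y$ are non-zero, so $S_t$ increases from the empty set to $M$. With $Q_t=(S_t\setminus S_{t-1})\circ xy^\top$ we get $x^\top(M\circ B)y=\sum_t\langle Q_t,B\rangle$.

Every pair in $S_t\setminus S_{t-1}$ lies in $I(v)\times J(v)$ for some $v\in V_t\setminus V_{t-1}$, and such nodes have $w(v)<2^{1-t}$. Therefore
\begin{equation}\label{eq.frob}
\|Q_t\|_F\le2^{1-t}|V_t|^{1/2}.
\end{equation}
For unit vectors $x',y'$, the same covering, the Cauchy--Schwarz inequality and \eqref{eq.cs} give
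\begin{equation}\label{eq.op}
|x'^\top Q_ty'|\le\sum_{v\in V_t\setminus V_{t-1}}w(v)\|x'_{I(v)}\|_2\|y'_{J(v)}\|_2\le2^{1-t}\Lambda .
\end{equation}

\emph{Counting.} The matrix $Q_t$ is determined by a list that records four items for each node of $V_t$: the node itself, whether it belongs to $V_{t-1}$, its at most $\max(k,K)$ successors, and the entry of $x$ or $y$ if it lies in a first or last layer. Hence, as $\psi',\psi'',x,y,t$ vary, at most $p^{C_1\nu}$ matrices $Q_t$ arise with $|V_t|=\nu$, where $C_1=C_1(k,K)$.

Apply Lemma~\ref{lem.basic}(b) with $z=(C_1+2)\nu\log p$ to the restriction of each of them to $O\times O$, and sum over $\nu\ge1$. By \eqref{eq.frob} and \eqref{eq.op}, outside an event of probability $C/p^2$,
\[
|\langle Q_t,B\rangle|\le C\,2^{-t}|V_t|\,(r_n+\Lambda r_n^2)
\]
for all $\psi',\psi'',x,y,t$ simultaneously. Now sum over $t$ using \eqref{eq.sum}, and take a union bound over the at most $m+1\le p$ lags.
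\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.upper}]
We have $\lambda^m\le r_n$. Since $\sqrt k=\lambda^{-q}$, we also have $k^{m/2}\le\sqrt k\,r_n^{-q}$. Thus $\Lambda r_n\le Cmr_n^{1-q}\to0$. On the event of Lemma~\ref{lem.mask}, $D_2(\tilde\psi)\le D_2(\psi)\le Cmr_n^{1-q}$.

Let $h=u\tau\le m$ and $\Delta=\Gamma_Y(u;\psi)-\Gamma_Y(u;\tilde\psi)$. Let $M\in\mathcal M_h$ be the mask generated by $\psi$ and $\tilde\psi$. Then $\|M\circ\Delta\|_2\le Cmr_n^{1-q}$. Let $T$ be the contribution to $\Delta$ of the terms of \eqref{eq.gamma} with $h+2j>m$, so that $\|T\|_2\le C\lambda^m$. Since $\Delta-T$ is supported on $M$,
\[
\Delta=M\circ\Delta+T-M\circ T .
\]
The mask has at most $4Kk^m$ entries in each row and column. By the Cauchy--Schwarz inequality, the absolute row and column sums of $M\circ T$ are at most $(4Kk^m)^{1/2}\|T\|_2$. So $\|M\circ T\|_2\le Ck^{m/2}\lambda^m\le Cr_n^{1-q}$, and hence $\|\Delta\|_2\le Cmr_n^{1-q}$.

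There are at most $2m+1$ lags with $|u|\tau\le m$. By Lemma~\ref{lem.basic}(a), the remaining lags contribute at most $C\lambda^m$ to $\|\tilde f(\omega)-f(\omega)\|_2$. The exceptional event contributes at most $C/p$ to the expectation.
\end{proof}

\begin{lem}\label{lem.expander}
Let $k\ge2$ and $\eta\in(0,1)$. For every sufficiently large multiple $N$ of $2(k+1)$, there are a $k$-sparse doubly stochastic $N\times N$ matrix $P$ and a symmetric permutation matrix $R$ such that $RP^\top=PR$ and
\[
\|P^s-\Pi_N\|_2\le(1+2ks)\,k^{-(2-\eta)s/4}\qquad\text{for all }s\ge1 .
\]
\end{lem}

\begin{proof}
Fix a small $\xi>0$. By Friedman's theorem (Friedman, 2008; Bordenave, 2020), on every sufficiently large even number of vertices there is a $(k+1)$-regular graph whose adjacency eigenvalues, apart from the simple eigenvalue $k+1$, have modulus at most $2\sqrt k+\xi$. Take such a graph with $N$ directed edges.

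Let $B$ be its non-backtracking matrix: $B_{e,e'}=1$ if $e'$ starts where $e$ ends and is not the reversal of $e$, and $B_{e,e'}=0$ otherwise. Let $R$ be edge reversal and $P=B/k$. The algebraic assertions are immediate.

By Proposition 3.1 of Lubetzky and Peres (2016), $B$ is unitarily similar to a block diagonal matrix with one block $k$, blocks $\pm1$, and upper triangular $2\times2$ blocks. In the latter, the off-diagonal entry has modulus at most $2k$. The diagonal entries are the roots of $z^2-\mu z+k$, where $\mu$ is a non-trivial adjacency eigenvalue. For small $\xi$ these roots have modulus at most $k^{(2+\eta)/4}$. The block $k$ corresponds to the constant vector, and the $s$th power of any other block has norm at most $(1+2ks)k^{(2+\eta)s/4}$. Divide by $k^s$.
\end{proof}

The next lemma expands a spectral projection in powers of a polynomial. Such expansions are classical and known as Jacobi series; see Walsh (1935).

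\begin{lem}\label{lem.series}
Let $s\ge1$ and $g(x)=x^s(1-x)$. There are a constant $C_s$ and real polynomials $\phi_j$, $j\ge0$, of degree at most $2s+1$, whose absolute coefficients sum to at most $C_s(e(s+1))^{2j}$, with the following property. If $P$ is doubly stochastic, $2\|P^s-\Pi_N\|_2\le\delta$ and $\beta:=e(s+1)\delta\le1/2$, then $\|g(P)\|_2\le\delta$ and
\[
\Big\|\Pi_N-\sum_{j=0}^L\phi_j(P)g(P)^{2j}\Big\|_2\le C_s\beta^{2L}\qquad\text{for all }L\ge0 .
\]
\end{lem}

\begin{proof}
The first claim follows from $g(P)=(P^s-\Pi_N)(I-P)$ and $\|P\|_2\le1$.

Let $\mathcal C$ be the circle $|\zeta-1|=1/(s+1)$. On and inside $\mathcal C$ we have $|\zeta|^s\ge1/e$. The eigenvalues $\mu$ of $P$ on the orthogonal complement of the constants satisfy $|\mu|^s\le\delta/2<1/e$, so they lie outside $\mathcal C$. Hence $\Pi_N=(2\pi i)^{-1}\oint_{\mathcal C}(\zeta I-P)^{-1}d\zeta$.

The function $\chi(\zeta,x)=(g(\zeta)^2-g(x)^2)/(\zeta-x)$ is a polynomial of degree $2s+1$ in $x$. On $\mathcal C$ we have $|g(\zeta)|\ge1/(e(s+1))\ge2\delta$. Therefore, uniformly on $\mathcal C$,
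\[
(\zeta I-P)^{-1}=\chi(\zeta,P)\big(g(\zeta)^2I-g(P)^2\big)^{-1}=\sum_{j\ge0}\frac{\chi(\zeta,P)}{g(\zeta)^{2j+2}}\,g(P)^{2j}.
\]
Put $\phi_j(x)=(2\pi i)^{-1}\oint_{\mathcal C}\chi(\zeta,x)g(\zeta)^{-2j-2}d\zeta$. Its coefficients are real by symmetry and satisfy the stated bound. Integrating gives $\Pi_N=\sum_j\phi_j(P)g(P)^{2j}$, where the $j$th term has norm at most $C_s\beta^{2j}$. Sum over $j>L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.factor}]
Take $P$ and $R$ from Lemma~\ref{lem.expander}. Put
\[
\ell=s+3,\qquad \beta=\kappa^{-\ell/2},\qquad \delta=\beta/(e(s+1)).
\]
Since $(2-\eta)/4>(1-\eta)/2$, we can fix $s=s(k,\eta)$ so large that $\beta\le1/2$ and $2\|P^s-\Pi_N\|_2\le\delta$. Then Lemma~\ref{lem.series} applies. Let $L=H/\ell$ and define
\[
F=\frac{\lambda^\ell}{\delta}\,g(P),\qquad D^{(j)}=\theta\Big(\frac{\delta}{\lambda^\ell}\Big)^{2j}\phi_j(P)R,\qquad 0\le j\le L .
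\]
Then $\|F\|_2\le\lambda^\ell$. Also $\|D^{(j)}\|_2\le C_s\theta(\kappa\lambda^2)^{-\ell j}\le1$ if $c=1/C_s$. The identity $RP^\top=PR$ shows that $D^{(j)}$ is symmetric and that $F^jD^{(j)}(F^\top)^j=\theta\phi_j(P)g(P)^{2j}R$. Since $\Pi_NR=\Pi_N$,
\begin{equation}\label{eq.target}
\Big\|\sum_{j=0}^LF^jD^{(j)}(F^\top)^j-\theta\Pi_N\Big\|_2\le C_s\theta\kappa^{-H}.
\end{equation}

\emph{The coefficient matrix.} Split the process into layers $X^{(0)},\dots,X^{(H)}$, with
\[
X_t^{(i)}=A_iX_{t-1}^{(i+1)}+\eps_t^{(i)}\quad(i<H),\qquad X_t^{(H)}=\eps_t^{(H)} .
\]
The matrices $A_i$ are periodic in $i$ with period $\ell$, and
\[
A_0=\frac{\lambda^\ell}{\delta}\begin{pmatrix}I&-I\end{pmatrix},\quad
A_1=\begin{pmatrix}I&0\\0&P\end{pmatrix},\quad
A_2=\begin{pmatrix}I\\I\end{pmatrix},\quad
A_3=\dots=A_{\ell-1}=P .
\]
Thus $A_0\cdots A_{\ell-1}=F$. Each layer has dimension $N$ or $2N$, the full matrix $A$ is $k$-sparse, and $A^{H+1}=0$.

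Each $A_i$ has norm at most $a_0=\sqrt2\max(1,\lambda^\ell/\delta)$. The norm $\|A^h\|_2$ is the largest norm of a product of $h$ consecutive $A_i$. All but at most $2\ell$ of these factors belong to complete periods. So $\|A^h\|_2\le a_0^{2\ell}\lambda^{h-2\ell}$.

\emph{The innovations.} Let innovations of different layers be independent, with $\var(\eps_t^{(i)})=I$ unless $\ell$ divides $i$. Put
\[
V=\sum_{i=1}^{\ell-1}(A_0\cdots A_{i-1})(A_0\cdots A_{i-1})^\top,\qquad \sigma^2=\frac{\ell a_0^{2\ell}+2}{1-\lambda^2},
\]
and set
\[
\var(\eps_t^{(j\ell)})=\sigma^2(I-FF^\top)-V+D^{(j)}\quad(j<L),\qquad \var(\eps_t^{(H)})=\sigma^2I+D^{(L)} .
\]
These matrices have eigenvalues in $[1,\sigma^2+1]$. Their number of non-zero entries per row is bounded in terms of $k$ and $s$. Hence the parameter lies in $\Theta(k,\lambda,K_0)$ for some $K_0=K_0(k,\lambda,\eta)$.

\emph{The law of $Z_t=X_t^{(0)}$.} The vector $X_t^{(i)}$ depends only on the innovations $\eps_{t'}^{(i')}$ with $t'+i'=t+i$. Vectors with different values of $t+i$ are therefore independent, which gives (a). Let $B_j=\var(X_t^{(j\ell)})-\sigma^2I$. Iterating the model equation $\ell$ times gives $B_j=FB_{j+1}F^\top+D^{(j)}$ for $j<L$, and $B_L=D^{(L)}$. So $B_0$ is the sum in \eqref{eq.target}, which gives (b).
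\end{proof}

The remaining step hides the factor, as in lower bounds for spiked covariance matrices; see Cai, Ma and Wu (2015).

\begin{lem}\label{lem.fano}
Consider $J\ge16$ parameters in $\Theta$ whose matrices $\Gamma_Y(0)$ are pairwise at least $\theta/2$ apart in operator norm. Suppose that the laws of the data have Kullback--Leibler divergence at most $(\log J)/4$ from some fixed law. Then the minimax risks for $\Gamma_Y(0)$, for $\Gamma_Y(0)^{-1}$ and for the loss $\mathcal K$ over these parameters are at least $c\theta$.
\end{lem}

\begin{proof}
By Fano's inequality, any rule for selecting the parameter errs with average probability at least $1/2$. By Lemma~\ref{lem.basic}(a), the inverses are pairwise $c\theta$ apart. For each pair there is a unit vector $v$ for which the two variances of $v^\top Y_1$ lie in $[c,C]$ and differ by at least $\theta/2$. So the laws are $c\theta$ apart in $\mathcal K$. All three losses satisfy the triangle inequality, and the claim follows by selecting the parameter nearest to the estimate.
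\end{proof}

We also use the following bound. If $\sigma\ge1$, $v$ is a unit vector, $T$ is symmetric of rank at most $N$ and $\theta+\|T\|_2\le1/2$, then
\begin{equation}\label{eq.kl}
\mathrm{KL}\big(\mathcal N(0,\sigma^2I+\theta vv^\top+T),\ \mathcal N(0,\sigma^2I)\big)\le\theta^2+N\|T\|_2^2 .
\end{equation}
This holds because $x-\log(1+x)\le x^2$ for $|x|\le1/2$.

\begin{proof}[Proof of Theorem~\ref{thm.lower}]
First take $A=0$ and $\Se=I+(r_n/4)e_ie_i^\top$ for $i\in O$, where $e_i$ is the $i$th unit vector. By \eqref{eq.kl} and Lemma~\ref{lem.fano}, for every $K\ge2$,
\begin{equation}\label{eq.param}
\text{all three minimax risks are at least }cr_n .
\end{equation}

Let $H_n=\log\underline r_n/\log\lambda^2$. Then $H_n\to\infty$, $H_n\le C\log n$ and $\kappa^{H_n}=\underline r_n^{\,-(1-\eta)q}$. Let $H$ be the largest multiple of $\ell$ not exceeding $\min(\tau_*-1,H_n)$. Fix $H_0\ge\ell$ so large that the bound in Theorem~\ref{thm.factor}(b) is at most $\theta/8$ whenever $H\ge H_0$. If $H<H_0$, then $\tau_*$ is bounded and \eqref{eq.param} proves the theorem. So assume that $H\ge H_0$.

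Choose a multiple $N$ of $2(k+1)$ in $[c_1n/2,c_1n]$, where $c_1\le1/16$ is so small that $2NH\le p/4$. This is possible because $p\ge n\log n$. Let
\[
\theta=c_2\min\{1,\kappa^H\underline r_n\}
\]
with $c_2$ small. Since $\underline r_n\le\lambda^{2H}$, Theorem~\ref{thm.factor} applies. It gives $\var(Z_t)=\sigma^2I+\theta\Pi_N+T$ with $\|T\|_2\le\min\{\theta/8,Cc_2\underline r_n\}$.

Fix $O_1\subseteq O$ with $|O_1|=\lceil p/4\rceil$. Place the components other than $Z_t$ on fixed coordinates outside $O_1$, and outside $O$ if $|O|\le3p/4$. Place $Z_t$ on an $N$-element subset $S$ of $O_1$. Fill all remaining coordinates with independent white noise of variance $\sigma^2$. Each $S$ gives a parameter in $\Theta$.

If $|O|\le3p/4$, only $Z_t$ and white noise are observed. Otherwise $A^\tau=0$. In both cases the $Y_t$ are i.i.d. Their coordinates outside $O_1$ are independent of those in $O_1$ and have a law that does not depend on $S$.

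The fraction of $N$-subsets of $O_1$ that meet a given one in more than $N/2$ points is at most $2^N(N/|O_1|)^{N/2}\le(n/p)^{N/2}$. A greedy choice thus gives $J$ subsets with pairwise intersections of size at most $N/2$ and $\log J\ge(N/2)\log(p/n)$. For two of them, $S$ and $S'$, evaluate both covariance matrices at the normalized indicator vector of $S$. The values differ by at least $\theta-\theta/4-2\|T\|_2\ge\theta/2$.

As the fixed law, take the one with covariance $\sigma^2I$ on $O_1$. By \eqref{eq.kl}, the divergences are at most
\[
n(\theta^2+N\|T\|_2^2)\le Cc_2^2N\log(p/n)\le(\log J)/4
\]
for small $c_2$. Lemma~\ref{lem.fano} gives the lower bound $c\theta$. The theorem follows because $H\ge\min(\tau_*,H_n)-\ell-1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co.phase}]
Part (a) follows from Theorem~\ref{thm.complete} and \eqref{eq.param}. For an incomplete design we have $\tau_*\ge H_n$, so the middle term in Theorem~\ref{thm.lower} can be dropped. For (b), use Theorem~\ref{thm.upper}, note that $\underline r_n\asymp r_n$, and choose $\eta$ with $1-(1-\eta)q\le\gamma$. For (c), choose $\eta$ with $(1-\eta)q\ge1$.
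\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.identity}]
We replace the correlated innovations of Theorem~\ref{thm.factor} by additional parent series. This needs an exact sparse square root, which we obtain from two facts about the group $G=SL_3(\Z)$.

First, $G$ has Kazhdan's property (T); see Bekka, de la Harpe and Valette (2008). Let $\mu\in\R[G]$ be the average of the identity and the uniform distribution on a finite symmetric generating set. Then there is $\rho\in(0,1)$ such that, in every unitary representation $\pi$, the spectrum of $\pi(\mu)$ on the orthogonal complement of the invariant vectors lies in $[0,\rho]$.

Second, let $x=x^*\in\R[G]$ satisfy $\pi(x)\succeq\xi I$ for some $\xi>0$ and all unitary representations $\pi$. Then $x$ is a finite sum $\sum_iy_iy_i^*$ with $y_i\in\R[G]$. See Schm\"udgen (2009), and Ozawa (2016), who applied this to property (T).

Put $a=\lambda^2/4$ and $\sigma^2=1+2a$. Fix $s$ so large that $\delta=2\rho^s$ and $\beta=e(s+1)\delta$ satisfy $\beta^2\le a$. In every unitary representation, $z=\sqrt a\,g(\mu)/\delta$ has norm at most $\sqrt a/2$. Since $\sigma^2\le3/2$, the second fact gives
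\begin{equation}\label{eq.sos}
a-\sigma^2z^2=\sum_{i=1}^{i_0}y_iy_i^* .
\end{equation}
Let $\pi$ be the permutation representation of $G$ on its quotient $SL_3(\Z/2^\nu\Z)$. The order $N$ of this quotient grows by the factor $2^8$ when $\nu$ increases by one. So we may take $N\in[c_1n/256,c_1n]$ with $c_1$ small. The invariant vectors are the constants, and Lemma~\ref{lem.series} applies to the symmetric matrix $P=\pi(\mu)$.

Put $F=\pi(z)$ and $D^{(j)}=\theta(\delta^2/a)^j\phi_j(P)$, with a constant $\theta\le a/C_s$. Then $\|D^{(j)}\|_\infty\le C_s\theta(\beta^2/a)^j\le a$. Hence $aI+D^{(j)}$ is diagonally dominant. It is therefore a non-negative combination of the matrices $e_ie_i^\top$ and of one matrix $(e_i\pm e_l)(e_i\pm e_l)^\top$ for each non-zero entry above the diagonal. Together with \eqref{eq.sos}, this yields matrices $G_j$ with at most $CN$ columns such that
\[
G_jG_j^\top=2aI-\sigma^2F^2+D^{(j)} .
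\]
The sparsity of $F$ and of the $G_j$ is bounded in terms of $\lambda$ alone.

Let $L=\lceil\log n/\log(1/a)\rceil$ and define
\[
Z_t^{(j)}=FZ_{t-1}^{(j+1)}+G_jW_{t-1}^{(j)}+\eps_t^{(j)},\qquad 0\le j\le L .
\]
Here $Z^{(L+1)}$ and the $W^{(j)}$ are further components without parents, and all innovations are independent standard normal. The coefficient matrix is $k$-sparse for some $k=k(\lambda)$, and $A^{L+2}=0$. The matrix $AA^\top$ is block diagonal with non-zero blocks $F^2+G_jG_j^\top\preceq3aI$. So $\|A\|_2\le\lambda$. Assigning $W^{(j)}$ to layer $j+1$ shows that $Z^{(0)}$ has property (a) of Theorem~\ref{thm.factor}.

The matrices $B_j=\var(Z_t^{(j)})-\sigma^2I$ satisfy $B_j=FB_{j+1}F+D^{(j)}$ and $B_{L+1}=-2aI$. By Lemma~\ref{lem.series},
\[
\|B_0-\theta\Pi_N\|_2\le Ca^L\le C/n .
\]
For small $c_1$, the system has at most $p/4$ components. Place $Z^{(0)}$ inside $O$, and the other components outside $O$ if $|O|\le3p/4$. Fill up with white noise. If $|O|>3p/4$, then $\lambda^\tau\le1/n$ gives $\tau\ge L+2$ for large $n$. So the data are i.i.d. in both cases.

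Multiplying the components of $Z^{(0)}$ by signs preserves the parameter class. By Hoeffding's inequality and a greedy choice, there are $J\ge e^{cN}$ sign vectors with pairwise inner products of modulus at most $N/2$. As in the proof of Theorem~\ref{thm.lower}, the resulting covariance matrices are $\theta/2$ apart for large $n$. By \eqref{eq.kl}, the divergences are at most $n\theta^2+C$, which is below $(\log J)/4$ for a small constant $\theta$. Apply Lemma~\ref{lem.fano}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{co.boot}]
The lower bounds were obtained through Lemma~\ref{lem.fano}, which covers $\mathcal K$. For the upper bounds, $\sum_tv_t^\top Y_t$ is centered Gaussian with variance $(2\pi)^{-1}\int_{-\pi}^{\pi}v(\omega)^*f(\omega)v(\omega)\,d\omega$, where $v(\omega)=\sum_tv_te^{-it\omega}$. The same holds in the bootstrap world with the fitted spectral density. By Lemma~\ref{lem.basic}(a), the ratio of the two variances lies in $[c,C]$ and differs from one by at most $C$ times the spectral density error. The Kolmogorov distance between the two normal laws obeys the same bound.
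\end{proof}

\section*{References}
\begin{small}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basu, S. and Michailidis, G. (2015). Regularized estimation in sparse high-dimensional time series models. \emph{Ann. Statist.} 43, 1535--1567.
\item Bekka, B., de la Harpe, P. and Valette, A. (2008). \emph{Kazhdan's Property (T)}. Cambridge University Press.
\item Bickel, P. J. and Levina, E. (2008). Covariance regularization by thresholding. \emph{Ann. Statist.} 36, 2577--2604.
\item Bordenave, C. (2020). A new proof of Friedman's second eigenvalue theorem and its extension to random lifts. \emph{Ann. Sci. \'Ec. Norm. Sup\'er.} 53, 1393--1439.
\item Cai, T. T., Ma, Z. and Wu, Y. (2015). Optimal estimation and rank detection for sparse spiked covariance matrices. \emph{Probab. Theory Related Fields} 161, 781--815.
\item Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. \emph{Ann. Statist.} 40, 2389--2420.
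\item Chen, X., Xu, M. and Wu, W. B. (2013). Covariance and precision matrix estimation for high-dimensional time series. \emph{Ann. Statist.} 41, 2994--3021.
\item Dalle, G. and de Castro, Y. (2021). Minimax estimation of partially-observed vector autoregressions. arXiv:2106.09327.
\item Dettling, P., Drton, M. and Kolar, M. (2022). On the lasso for graphical continuous Lyapunov models. arXiv:2208.13572.
\item Friedman, J. (2008). A proof of Alon's second eigenvalue conjecture and related problems. \emph{Mem. Amer. Math. Soc.} 195.
\item Han, F., Lu, H. and Liu, H. (2015). A direct estimation of high dimensional stationary vector autoregressions. \emph{J. Mach. Learn. Res.} 16, 3115--3150.
\item Higson, N., Lafforgue, V. and Skandalis, G. (2002). Counterexamples to the Baum--Connes conjecture. \emph{Geom. Funct. Anal.} 12, 330--354.
\item Jalali, A. and Willett, R. (2018). Missing data in sparse transition matrix estimation for sub-Gaussian vector autoregressive processes. arXiv:1802.09511.
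\item Kesten, H. and Stigum, B. P. (1966). Additional limit theorems for indecomposable multidimensional Galton--Watson processes. \emph{Ann. Math. Statist.} 37, 1463--1481.
\item Kock, A. B. and Callot, L. (2015). Oracle inequalities for high dimensional vector autoregressions. \emph{J. Econometrics} 186, 325--344.
\item Krampe, J., Kreiss, J.-P. and Paparoditis, E. (2021). Bootstrap based inference for sparse high-dimensional time series models. \emph{Bernoulli} 27, 1441--1466. arXiv:1806.11083.
\item Krampe, J. and Paparoditis, E. (2021). Sparsity concepts and estimation procedures for high-dimensional vector autoregressive models. \emph{J. Time Series Anal.} 42, 554--579.
\item Levina, E. and Vershynin, R. (2012). Partial estimation of covariance matrices. \emph{Probab. Theory Related Fields} 153, 405--419.
\item Liu, B. (2025). Identifiability of VAR(1) model in a stationary setting. arXiv:2504.03466.
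\item Lubetzky, E. and Peres, Y. (2016). Cutoff on all Ramanujan graphs. \emph{Geom. Funct. Anal.} 26, 1190--1216.
\item Ozawa, N. (2016). Noncommutative real algebraic geometry of Kazhdan's property (T). \emph{J. Inst. Math. Jussieu} 15, 85--90.
\item Rudelson, M. and Vershynin, R. (2013). Hanson--Wright inequality and sub-Gaussian concentration. \emph{Electron. Commun. Probab.} 18, no. 82.
\item Schm\"udgen, K. (2009). Noncommutative real algebraic geometry: some basic concepts and first ideas. In \emph{Emerging Applications of Algebraic Geometry}, 325--350. Springer.
\item Walsh, J. L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.
\end{list}
\end{small}

\end{document}
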